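\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sn}{\boldsymbol{S}_n}
\newcommand{\Sw}{\boldsymbol{S}_w}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\EM}{\mathsf{E}}
\newcommand{\yields}{\vartriangleright}
\newcommand{\nyields}{\ntriangleright}
\newcommand{\cp}{\preccurlyeq}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Completeness for Intuitionistic PUC-Logic:\\
a Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The completeness theorem stated by Fernandes, Haeusler and Pereira for
intuitionistic PUC-Logic is false: their models validate excluded middle for
labelled sentences, and their calculus does not prove it. We show that nothing
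else is missing. With this schema, assumed also under universal labels, the
calculus derives every sentence that follows semantically from a given set of
sentences. The proof goes through a small axiomatic system that is sound and
strongly complete for the unchanged semantics. Their derivability claim for
Lewis' logic $\boldsymbol V$, taken over an intuitionistic base, holds without
the schema.
\end{abstract}

\section*{Introduction}

A speaker may be unsure about what happened, and also about what would have
happened:
\begin{itemize}
\item[--] (Marta) Did Rui catch the last train? Would he have caught it if he
had left at ten?
\item[--] (Clara) I cannot tell you either thing yet.
\end{itemize}
In the intuitionistic PUC-Logic of Fernandes, Haeusler and Pereira \cite{iPUC},
only the first question can stay open. Their models let knowledge grow while the
neighbourhoods stay fixed, so every counterfactual is settled from the start.
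Their calculus iPUC-ND has no rule that says so.

For this reason their completeness theorem, that $\Gamma\models\alpha$ implies
$\Gamma\vdash\alpha$ \cite[Theorem 2]{iPUC}, cannot be proved as stated. We
refute it in Theorem~\ref{false}, and in Theorem~\ref{main} we prove
\[
\Gamma\models\alpha\quad\text{implies}\quad\Gamma\cup\EM\vdash\alpha ,
\]
where $\EM$ expresses excluded middle for labelled sentences. The members of
$\EM$ are valid, so every complete extension of the calculus must prove them.
As in the completeness argument of \cite{iPUC}, $\Gamma\cup\{\alpha\}$ is an
arbitrary set of sentences, that is, of formulas without variables. We know of
no earlier correction. The intuitionistic conditional logics of
\cite{Olkhovikov,DG25} have different languages and models.

The proof is short because it treats the two pairs of quantifier labels as one
box and one diamond of positive modal logic. Dunn's canonical relation
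\cite{Dunn} then supplies both neighbourhoods and worlds, in a single lemma that
takes the place of the long construction in \cite[Lemma 8]{iPUC}. From
\cite{iPUC,PUC} we assume only definitions, which we now recall.

\begin{definition}
The \emph{n-sentences} $\alpha\in\Sn$ and the \emph{w-sentences} $\beta\in\Sw$
are given by
\begin{align*}
\alpha&::=p\mid\top_n\mid\bot_n\mid\alpha\wedge\alpha\mid\alpha\vee\alpha
 \mid\alpha\to\alpha\mid\beta^{\circledast}\mid\beta^{\circledcirc},\\
\beta&::=\top_w\mid\bot_w\mid\beta\wedge\beta\mid\beta\vee\beta
 \mid\beta\to\beta\mid\alpha^{*}\mid\alpha^{\bullet}.
\end{align*}
We read $\neg\varphi$ as $\varphi\to\bot$, and labels bind more tightly than
$\neg$. We put
\[
\Box\beta=\beta^{\circledast},\qquad\Diamond\beta=\beta^{\circledcirc},\qquad
\Box\alpha=\alpha^{*},\qquad\Diamond\alpha=\alpha^{\bullet},
\]
and call sentences of these four forms \emph{labelled}.
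\end{definition}

\begin{definition}
A \emph{frame} consists of a non-empty preordered set $(\mathcal W,\le)$ of
worlds, an upward closed set $\mathcal V(p)$ for each atom $p$, and a function
$\$$. This function gives each world a possibly empty family of non-empty subsets
of $\mathcal W$, totally ordered by inclusion, and $x\le y$ implies
$\$(x)=\$(y)$.

The \emph{points} of the frame are its worlds and its non-empty sets of worlds.
A world $x$ \emph{sees} the members of $\$(x)$, and a set sees its elements. We
evaluate n-sentences at worlds, with Kripke's clauses for atoms and connectives,
and w-sentences at sets, with the classical clauses. A point satisfies
$\Box\varphi$ if all the points that it sees satisfy $\varphi$, and
$\Diamond\varphi$ if one of them does. For $\Gamma\cup\{\alpha\}\subseteq\Sn$,
we write $\Gamma\models\alpha$ if, in every frame, each world satisfying
$\Gamma$ satisfies $\alpha$.
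\end{definition}

This is the semantics of \cite{iPUC}. There a w-sentence is evaluated at a pair
$(x,N)$, and implication quantifies over $y\ge x$ with $N$ fixed. By induction
the value does not depend on $x$, so that clause is the classical one.

The formulas of iPUC-ND may also have neighbourhood variables $N,M$ and world
variables $u$ as labels, and may contain the constants $\up N$ (``includes
$N$'') and $\dn N$ (``is included in $N$''). Each formula of a derivation stands
in a \emph{context} $\Delta$, an alternating list of neighbourhood and world
labels that starts with the former. We write $\Delta:\varphi$. The length of
$\Delta$ is even for n-formulas and odd for w-formulas. We state the rules as we
read them from their descriptions in \cite{PUC} and their uses in
\cite{iPUC,PUC}, keeping the numbering. Here $\forall$ stands for $\circledast$
or $*$, $\exists$ for $\circledcirc$ or $\bullet$, and $v$ for a variable of the
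matching kind.

\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{11.8cm}|}
\hline
1--6, 8, 10--12, 30 & Hypotheses and the intuitionistic propositional rules,
inside a context. An $\vee$-elimination may conclude in any context.\\
9 & From $\Delta:\bot$ infer $\bot_n$ in the empty context, if $\circledast$ is
not in $\Delta$.\\
13, 14 & From $\Delta:\varphi^{\ell}$ infer $\Delta,\ell:\varphi$, and
conversely, for any label $\ell$.\\
15, 21 & From $\Delta,v:\varphi$ infer $\Delta,\forall:\varphi$, with $v$ an
eigenvariable.\\
16, 22 & From $\Delta,\forall:\varphi$ infer $\Delta,v:\varphi$ (in 16, $v$ is
not in $\Delta$ or $\varphi$).\\
17, 19 & From $\Delta,v:\varphi$ infer $\Delta,\exists:\varphi$.\\
18, 20 & From $\Delta,\exists:\varphi$ and a derivation of $\Theta:\psi$ from
$[\Delta,v:\varphi]$ infer $\Theta:\psi$, with $v$ an eigenvariable.\\
23 & From $\Delta,N:\alpha^{\bullet}$ and $\Delta,M:\up N$ infer
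$\Delta,M:\alpha^{\bullet}$.\\
24 & From $\Delta,N:\alpha^{*}$ and $\Delta,M:\dn N$ infer
$\Delta,M:\alpha^{*}$.\\
25, 26 & Transitivity of $\up$ and of $\dn$.\\
27 & Proof by the cases $[\Delta,M:\up N]$ and $[\Delta,N:\up M]$.\\
28 & Proof by the cases $[\Delta,M:\dn N]$ and $[\Delta,N:\dn M]$.\\
29 & Proof by the cases $[\Delta,M:\up N]$ and $[\Delta,M:\dn N]$.\\
\hline
\end{tabular}
\end{center}

Rule 7, classical absurdity, is absent. Rules 19 and 22 ask for an auxiliary
premise, an arbitrary formula in the context of the conclusion. We always take
$\bot\to\bot$, which rules 10 and 11 provide in every context, and do not mention
it again. Some propositional rules restrict the quantifier labels of the context.
This will not affect us, since all our other propositional steps take place in
contexts made of variables. We write $\Gamma\vdash\alpha$ for derivability with
hypotheses and conclusion in the empty context.

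\section{Soundness and Completeness}

We start with the counterexample. It uses the familiar device of erasing
quantifiers.

\begin{theorem}\label{false}
Let $\lambda=(p^{\bullet})^{\circledcirc}$. Then
$\models\lambda\vee\neg\lambda$, but $\nvdash\lambda\vee\neg\lambda$.
\end{theorem}

\begin{proof}
The value of $\lambda$ at $x$ depends only on $\$(x)$. If $\lambda$ fails at $x$,
it therefore fails at every $y\ge x$, and $x\models\neg\lambda$.

Given a derivation, erase all labels and contexts, identify the two sorts of
constants, and replace each $\up N$ and $\dn N$ by $\top$. The propositional
rules become intuitionistic rules. In rules 9, 13--17, 19 and 21--26, the
conclusion becomes one of the premises. Rules 18 and 20 now discharge a copy of
their major premise, and rules 27--29 discharge $\top$. So the erasure of a
theorem is an intuitionistic tautology. The erasure of $\lambda\vee\neg\lambda$
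is $p\vee\neg p$, which is not one.
\end{proof}

No side condition of a rule matters in this argument. The proof in \cite{iPUC}
does not check that its canonical $\$$ is constant along $\le$. Its Corollary~1
also makes the classical step from $\Gamma\nvdash\alpha$ to the consistency of
$\Gamma\cup\{\neg\alpha\}$.

We now axiomatize the valid sentences. For finite sets $\Phi,\Psi$ of sentences
of one sort, $\Phi\Rightarrow\Psi$ denotes $\bigwedge\Phi\to\bigvee\Psi$, where
$\bigwedge\emptyset=\top$ and $\bigvee\emptyset=\bot$. Commas denote unions, and
$\Box$ and $\Diamond$ act on sets member by member. A w-sentence is
\emph{increasing} if it has the form $\alpha^{\bullet}$ or $\neg\alpha^{*}$.

\begin{definition}
$\Hs$ is the least set of sentences that contains the instances, of either sort,
of the intuitionistic tautologies, contains the axioms
\begin{center}
\begin{tabular}{lll}
(EM) & $\lambda\vee\neg\lambda$ & for labelled $\lambda$,\\
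(NE) & $(\top_n)^{\bullet}$, &\\
(NEST) & $(a\to b)^{\circledast}\vee(b\to a)^{\circledast}$ & for increasing
$a,b$,
\end{tabular}
\end{center}
and is closed under modus ponens and the rules
\[
(\Box)\ \frac{\Phi\Rightarrow\varphi,\Psi}
 {\Box\Phi\Rightarrow\Box\varphi,\Diamond\Psi}
\qquad\qquad
(\Diamond)\ \frac{\Phi,\varphi\Rightarrow\Psi}
 {\Box\Phi,\Diamond\varphi\Rightarrow\Diamond\Psi}.
\]
For arbitrary sets of one sort, $\Phi\yields\Psi$ means that
$(\Phi_0\Rightarrow\Psi_0)\in\Hs$ for some finite $\Phi_0\subseteq\Phi$ and
$\Psi_0\subseteq\Psi$.
\end{definition}

The two rules are those of positive modal logic \cite{Dunn,CJ}. By weakening,
they also hold with $\yields$ in place of $\Rightarrow$. Axiom (NEST) extends
Lewis' connectedness axiom \cite{Lewis}. Every w-sentence is a propositional
combination of labelled sentences and constants, and decidability is
intuitionistically preserved by the connectives. Hence (EM) gives
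$\beta\vee\neg\beta$ for all $\beta\in\Sw$.

\begin{lemma}\label{sound}
Each member of $\Hs$ holds at all points of its sort, in every frame.
\end{lemma}

\begin{proof}
A labelled n-sentence has the same value at $x$ and $y$ when $x\le y$. At worlds
this gives (EM) and the persistence of all n-sentences, hence the intuitionistic
tautologies. At sets the connectives are classical, and (NE) holds because the
sets are non-empty. An increasing sentence stays true when a set is enlarged. So
the members of $\$(x)$ that satisfy $a$, and those that satisfy $b$, form two
final segments of a chain. One includes the other, which is (NEST).

Modus ponens is clear. For the other rules, take a point that satisfies
$\Box\Phi$ and no member of $\Diamond\Psi$. Each point that it sees satisfies
$\Phi$ and no member of $\Psi$. Each such point therefore satisfies $\varphi$ if
the premise of $(\Box)$ is valid, and fails $\varphi$ if the premise of
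$(\Diamond)$ is valid.
\end{proof}

For the converse we follow Dunn \cite{Dunn} and extend a set of accepted
sentences together with a set of rejected ones.

\begin{definition}
A set $x$ of sentences of one sort is a \emph{prime theory} if
$x\nyields\overline x$, where $\overline x$ is its complement in that sort. We
let $R(x)$ be the set of prime theories $y$ of the other sort such that
\[
\{\varphi:\Box\varphi\in x\}\ \subseteq\ y\ \subseteq\
\{\varphi:\Diamond\varphi\in x\}.
\]
\end{definition}

If $x$ is prime and $x\yields\Psi$, then $x$ meets $\Psi$. So $x$ contains the
members of $\Hs$ of its sort, omits $\bot$ and is closed under modus ponens. It
contains a conjunction iff it contains both conjuncts, and a disjunction iff it
contains a disjunct. By (EM), a prime w-theory contains $\beta\to\beta'$ iff it
omits $\beta$ or contains $\beta'$.

\begin{lemma}\label{extend}
If $\Phi\nyields\Psi$, then some prime theory includes $\Phi$ and is disjoint
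from $\Psi$.
\end{lemma}

\begin{proof}
By propositional logic, $\Phi,\theta\yields\Psi$ and $\Phi\yields\theta,\Psi$
together imply $\Phi\yields\Psi$. So we can run through the sentences $\theta$ of
the given sort and add each to one side, preserving $\nyields$. As $\yields$ is
finitary, $\nyields$ holds in the limit. The two sides are then disjoint, because
$\theta\yields\theta$, and the left one is the required theory.
\end{proof}

\begin{lemma}\label{exist}
Let $x$ be a prime theory. Then $\Box\varphi\in x$ iff $\varphi$ belongs to every
member of $R(x)$, and $\Diamond\varphi\in x$ iff $\varphi$ belongs to some member
of $R(x)$.
\end{lemma}

\begin{proof}
Put $\Phi=\{\theta:\Box\theta\in x\}$ and
$\Psi=\{\theta:\Diamond\theta\notin x\}$. Then $R(x)$ consists of the prime
theories that include $\Phi$ and are disjoint from $\Psi$. If
$\Box\varphi\notin x$, then $\Phi\nyields\varphi,\Psi$ by $(\Box)$. If
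$\Diamond\varphi\in x$, then $\Phi,\varphi\nyields\Psi$ by $(\Diamond)$.
Lemma~\ref{extend} gives a member of $R(x)$ that omits $\varphi$ in the first
case and contains it in the second. The other two implications hold by the
definition of $R$.
\end{proof}

\begin{lemma}\label{frame}
If there is a prime n-theory, then the prime n-theories, ordered by inclusion,
form a frame with
\[
\mathcal V(p)=\{x:p\in x\},\qquad \$(x)=\{R(Y):Y\in R(x)\}.
\]
\end{lemma}

\begin{proof}
Each $\mathcal V(p)$ is upward closed. For every prime w-theory $Y$, the set
$R(Y)$ is non-empty by (NE) and Lemma~\ref{exist}. If $x\subseteq y$, then $x$
and $y$ contain the same labelled sentences, by (EM). So $R(x)=R(y)$ and
$\$(x)=\$(y)$.

For nesting, let $Y,Z\in R(x)$ and suppose that $z\in R(Y)\setminus R(Z)$. Either
some $\alpha\in z$ has $\alpha^{\bullet}\notin Z$, and then
$\alpha^{\bullet}\in Y\setminus Z$; or some $\alpha\notin z$ has
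$\alpha^{*}\in Z$, and then $\neg\alpha^{*}\in Y\setminus Z$. In both cases
$Y\setminus Z$ contains an increasing sentence $a$. If also
$R(Z)\not\subseteq R(Y)$, then $Z\setminus Y$ contains an increasing sentence
$b$. But then $(a\to b)\notin Y$ and $(b\to a)\notin Z$, so $x$ contains neither
disjunct of (NEST), a contradiction.
\end{proof}

\begin{theorem}[Soundness and completeness of $\Hs$]\label{complete}
For $\Gamma\cup\{\alpha\}\subseteq\Sn$, we have $\Gamma\models\alpha$ iff
$\Gamma\yields\alpha$.
\end{theorem}

\begin{proof}
Lemma~\ref{sound} gives one direction. If $\Gamma\nyields\alpha$, then by
Lemma~\ref{extend} some prime n-theory includes $\Gamma$ and omits $\alpha$. So
it is enough to show that, in the frame of Lemma~\ref{frame},
\[
x\models\gamma\iff\gamma\in x,\qquad\qquad R(Y)\models\beta\iff\beta\in Y,
\]
for all prime n-theories $x$ and prime w-theories $Y$. We use simultaneous
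induction on $\gamma\in\Sn$ and $\beta\in\Sw$. Lemma~\ref{exist} handles the four
labels. Atoms, constants, $\wedge$, $\vee$ and implication between w-sentences
follow from the definition of $\mathcal V$ and the properties of prime theories
listed above. Finally, if $(\gamma\to\delta)\in x$, then every prime
$y\supseteq x$ that contains $\gamma$ contains $\delta$. If
$(\gamma\to\delta)\notin x$, then $x,\gamma\nyields\delta$, and
Lemma~\ref{extend} gives a prime $y\supseteq x$ that contains $\gamma$ and omits
$\delta$.
\end{proof}

It remains to reproduce $\Hs$ in natural deduction.

\begin{definition}
$\EM$ is the set of all n-sentences $\Box^{k}(\lambda\vee\neg\lambda)$, with
$k\ge0$ and $\lambda$ a labelled sentence of either sort. A \emph{variable
context} is a possibly empty context made of distinct variables. For
$X\subseteq\Sn$, we let $D(X)$ be the set of sentences that are derivable from
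$X$ in every variable context of the right parity.
\end{definition}

\begin{lemma}\label{embed}
In iPUC-ND, and in any extension of it by further rules:
\begin{enumerate}
\item[(i)] $D(X)$ contains the instances of intuitionistic tautologies and
\textup{(NE)}, and is closed under modus ponens, $(\Diamond)$, and the case
$\Psi=\emptyset$ of $(\Box)$;
\item[(ii)] $\Hs\subseteq D(\EM)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a variable context $\Delta$ and a new variable $v$. Combined with rules 13
and 14, rules 15--22 introduce and eliminate $\Delta:\Box\varphi$ and
$\Delta:\Diamond\varphi$ as ordinary quantifiers, with $\Delta,v:\varphi$ as the
instance. The eigenvariable conditions below hold because sentences have no
variables. Also, $\bot$ in a variable context gives any formula in any context,
by rules 9, 8 and 13.

(i) Tautologies and modus ponens use only propositional rules, and (NE) follows
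from $\Delta,v:\top$. For the two rules, assume $\Box\Phi$ in $\Delta$, and
obtain $\Phi$ in $\Delta,v$. The premise of the rule lies in $D(X)$, so it is
available in $\Delta,v$ too. For $(\Box)$ with $\Psi=\emptyset$, we get
$\Delta,v:\varphi$ and then $\Delta:\Box\varphi$. For $(\Diamond)$, eliminate
$\Delta:\Diamond\varphi$ with the hypothesis $\Delta,v:\varphi$. We get
$\Delta,v:\bigvee\Psi$, and then $\Delta:\bigvee\Diamond\Psi$ by cases and
$\Diamond$-introduction.

(ii) We must add (EM), the full rule $(\Box)$, and (NEST). For (EM), let $k$ be
the length of $\Delta$ and eliminate the $k$ boxes of
$\Box^k(\lambda\vee\neg\lambda)$ along $\Delta$.

For $(\Box)$, apply (EM) to each member of $\Diamond\Psi$. If one of them holds,
we are done. Otherwise we have $\Delta:\neg\Diamond\psi$ for all $\psi\in\Psi$.
As in (i) we reach $\Delta,v:\varphi\vee\bigvee\Psi$, and each case $\psi\in\Psi$
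is absurd by $\Diamond$-introduction. Hence $\Delta,v:\varphi$, and so
$\Delta:\Box\varphi$.

For (NEST), note that (EM) gives $(a\to b)\vee(a\wedge\neg b)$. So $(\Box)$ gives
$(a\to b)^{\circledast}\vee(a\wedge\neg b)^{\circledcirc}$, and likewise with $a$
and $b$ exchanged. By $\Diamond$-elimination, it is enough to derive $\bot$ from
$\Delta,N:a\wedge\neg b$ and $\Delta,M:b\wedge\neg a$, for new $N$ and $M$. Cancel
double negations by (EM). Up to symmetry there are three possibilities:
\begin{center}
\begin{tabular}{cc|cc|c|l}
$a$ & $b$ & in $\Delta,N$ & in $\Delta,M$ & cases by & rules 23 and 24 carry\\
\hline
$\alpha^{\bullet}$ & $\gamma^{\bullet}$
 & $\alpha^{\bullet},\ \neg\gamma^{\bullet}$
 & $\gamma^{\bullet},\ \neg\alpha^{\bullet}$ & rule 27
 & $\alpha^{\bullet}$ to $M$, or $\gamma^{\bullet}$ to $N$\\
$\neg\alpha^{*}$ & $\neg\gamma^{*}$
 & $\gamma^{*},\ \neg\alpha^{*}$
 & $\alpha^{*},\ \neg\gamma^{*}$ & rule 28
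 & $\gamma^{*}$ to $M$, or $\alpha^{*}$ to $N$\\
$\alpha^{\bullet}$ & $\neg\gamma^{*}$
 & $\alpha^{\bullet},\ \gamma^{*}$
 & $\neg\alpha^{\bullet},\ \neg\gamma^{*}$ & rule 29
 & $\alpha^{\bullet}$ to $M$, or $\gamma^{*}$ to $M$
\end{tabular}
\end{center}
In each case the sentence that is carried meets its negation.
\end{proof}

\begin{theorem}[Corrected completeness of iPUC-ND]\label{main}
For $\Gamma\cup\{\alpha\}\subseteq\Sn$, if $\Gamma\models\alpha$, then
$\Gamma\cup\EM\vdash\alpha$. An extension of iPUC-ND by axioms is complete for
consequence between n-sentences iff it proves every member of $\EM$.
\end{theorem}

\begin{proof}
By Theorem~\ref{complete}, $(\bigwedge\Gamma_0\to\alpha)\in\Hs$ for some finite
$\Gamma_0\subseteq\Gamma$. Apply Lemma~\ref{embed}(ii) in the empty context. It
follows that an extension that proves $\EM$ is complete. Conversely,
$\EM\subseteq\Hs$ by (EM) and $(\Box)$, so the members of $\EM$ are valid and a
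complete extension proves them.
\end{proof}

The added hypotheses do not yield $p\vee\neg p$. To see this, fix a classical
valuation. Replace each formula in a non-empty context, and each maximal labelled
subformula of a formula in the empty context, by the truth value $\top$ or $\bot$
of its erasure. The members of $\EM$ become intuitionistic tautologies and, as in
Theorem~\ref{false}, each rule becomes intuitionistically correct. The sentence
$p\vee\neg p$ is left as it is.

The implication in Theorem~\ref{main} cannot be reversed, because iPUC-ND is not
sound for this semantics, contrary to \cite[Theorem 1]{iPUC}. The hypotheses
$N:\neg p^{\bullet}$ and $N,u:p$ give $N:\bot$, and so $N,u:\bot$. Discharging
and generalizing twice, we get
$\vdash(\neg p^{\bullet}\to(\neg p)^{*})^{\circledast}$. This sentence fails in
the frame with two worlds $x<y$, $\mathcal V(p)=\{y\}$ and
$\$(x)=\$(y)=\{\{x\}\}$. The exact axiomatization of the semantics is $\Hs$.

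\section{Constructive Counterfactuals}

Comparative possibility $\alpha\cp\gamma$ is expressed by
$(\gamma^{\bullet}\to\alpha^{\bullet})^{\circledast}$. Lewis \cite{Lewis}
axiomatizes his logic $\boldsymbol V$ by the classical tautologies, modus ponens
and
\begin{center}
\begin{tabular}{ll}
TRANS & $(\alpha\cp\gamma)\wedge(\gamma\cp\delta)\to(\alpha\cp\delta)$,\\
CONNEX & $(\alpha\cp\gamma)\vee(\gamma\cp\alpha)$,\\
CPR & from $\alpha\to\gamma_1\vee\dots\vee\gamma_k$ infer
$(\gamma_1\cp\alpha)\vee\dots\vee(\gamma_k\cp\alpha)$, for $k\ge1$.
\end{tabular}
\end{center}
Let $\boldsymbol{iV}$ be the same system with intuitionistic tautologies in place
of classical ones. We take the claim that the extended calculus iPUC$^{V}$ is
complete for $\boldsymbol V$ \cite[Lemma 11]{iPUC} in the sense in which it is
argued there, namely that it derives $\boldsymbol{iV}$. This claim does not need
$\EM$.

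The calculus iPUC$^{V}$ has labels $\mathcal T(\gamma)$, which range over the
neighbourhoods that contain a $\gamma$-world. We need two of its rules, for
variable contexts $\Delta$. Rule 35 is proof by the cases
$[\Delta,\mathcal T(\gamma):\alpha^{\bullet}]$ and
$[\Delta,\mathcal T(\alpha):\gamma^{\bullet}]$. Rule 33 passes from
$\Delta,\mathcal T(\gamma):\beta$ to
$\Delta,\circledast:\gamma^{\bullet}\to\beta$.

The reduction to CONNEX and the derivation of CONNEX come from \cite{iPUC}; see
\cite{DG22} for a classical counterpart of the reduction. The route to CPR in
\cite{iPUC} uses an auxiliary axiom of Lewis, whose displayed derivation has the
comparisons reversed. We obtain CPR directly.

\begin{theorem}
Every theorem of $\boldsymbol{iV}$ belongs to $\Hs$ and is derivable in
iPUC$^{V}$ without hypotheses.
\end{theorem}

\begin{proof}
Let $D$ be either $\Hs$ or the set $D(\emptyset)$ formed in iPUC$^{V}$. Both have
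the closure properties of Lemma~\ref{embed}(i). CONNEX is an instance of (NEST),
and in iPUC$^{V}$ it follows by rule 35, using rules 33, 14 and
$\vee$-introduction in each case. TRANS follows by $(\Box)$ from the transitivity
of implication.

For CPR, suppose that $\alpha\to\bigvee_j\gamma_j$ is in $D$. By $(\Diamond)$, so
is $\alpha^{\bullet}\to\bigvee_j\gamma_j^{\bullet}$. Hence, for each $i$, so is
$\bigwedge_j(\gamma_j^{\bullet}\to\gamma_i^{\bullet})\to
(\alpha^{\bullet}\to\gamma_i^{\bullet})$, and $(\Box)$ gives
\[
\textstyle\bigwedge_j(\gamma_i\cp\gamma_j)\to(\gamma_i\cp\alpha).
\]
It remains to derive $\bigvee_i\bigwedge_j(\gamma_i\cp\gamma_j)$, which we do by
induction on $k$. CONNEX gives $\gamma\cp\gamma$ for every $\gamma$, and this
settles $k=1$. If $\gamma_i$ is least among the first $k$ sentences, compare it
with $\gamma_{k+1}$ by CONNEX. Either $\gamma_i$ remains least, or
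$\gamma_{k+1}$ is least by TRANS.
\end{proof}

\section*{Conclusions}

Fixing the neighbourhoods while knowledge grows makes labelled sentences
decidable. This is why the completeness theorem of \cite{iPUC} fails, and it is
all that must be added to recover completeness for sentences. Each condition on
$\$$ then comes from one axiom: constancy from (EM), non-emptiness from (NE) and
nesting from (NEST).

We have not examined the normalization and complexity claims of \cite{iPUC}. A
semantics in which Clara can leave both of Marta's questions open would have to
let the neighbourhoods change as knowledge grows.

\end{document}
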